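\documentclass[10pt]{article}

\usepackage{amsthm}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\mr}{mr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\zero}{zero}
\DeclareMathOperator{\Col}{Col}
\newcommand{\udiag}{\mbox{\rm u-diag}}

\title{A Short Proof of the Decomposition Theorem for Low-rank Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Ma and Cheng's formula for the minimum rank of an incomplete matrix whose blocks share one column. Each term of the formula, including its $0$--$1$ correction, is the least width of a left factor that begins with the shared column. Such a factor works for the whole matrix exactly when its horizontal strips work for the blocks, and this gives both inequalities at once. The proof is constructive and holds for any number of blocks over any field.
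\end{abstract}

\section{Introduction}

Suppose that some entries of a matrix are given and the others are to be chosen to make the rank as small as possible. When few entries are given, as in collaborative filtering, they may fall into blocks that barely overlap. One would then like to complete the blocks separately and assemble the results.

Ma and Cheng \cite{MC} proved two formulas that allow this. If the blocks share no row or column, the minimum rank is the largest of their minimum ranks \cite[Theorem 3.1]{MC}. This formula belongs to the older theory of minimal rank completions; see \cite{CJRW} and \cite[Proposition 2.2(ii)]{GW}. Their main theorem \cite[Theorem 4.1]{MC} lets the blocks share a partly known column with a known nonzero entry. A block then costs one more than its minimum rank if all of its optimal completions vanish on that column. Bernstein, Blekherman and Sinn \cite[Theorem 4.8]{BBS} have a related gluing theorem, which concerns generic entries rather than arbitrary ones.

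The only proof of the main theorem that we have seen is the one in \cite{MC} (we have not had access to the later journal article \cite{MBRC}). It is written for two blocks and has two separate halves. The lower bound uses a case distinction and an argument by contradiction on an auxiliary bordered matrix. The upper bound orders the blocks, permutes their columns, and fills the unknown entries by four rules.

In this paper both halves are replaced by one equivalence, read off from a product of block matrices. Two of the ingredients are borrowed. Treating completion as a search for one factor, against which the columns are tested separately, is standard and underlies the SET algorithm of Dai and Milenkovic \cite{DM}. Stacking spanning columns of the blocks, with the shared column first, is the idea of the upper bound in \cite{MC}. What we add is Lemma \ref{lem:width}, which characterizes the corrected rank exactly by such spanning lists. Cutting a list into strips then gives the lower bound just as stacking gives the upper bound. No auxiliary matrix, reordering, filling rule or induction is needed, and no result of the cited papers is used.

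Section \ref{sect:notation} contains the notation. Section \ref{sect:diag} treats disjoint blocks, and Section \ref{sect:sdiag} proves the main theorem.

\section{Incomplete Matrices and Minimum Rank}
\label{sect:notation}

We keep the terminology of \cite{MC}. All matrices are finite, with known entries in an arbitrary field $\mathbb F$, and $?$ marks an unknown entry or block. The set of completions of $M$ over $\mathbb F$ is $S(M)$, and
\[
\mr M=\min\{\rank \bar M : \bar M\in S(M)\}.
\]
The letters $X$ and $Y$ always denote matrices without unknown entries. The \emph{width} of $X$ is its number of columns, and $\Col X$ is its column space.

A row or column is \emph{junk} if it has no known nonzero entry. We write $M\sim N$ if one passes from $M$ to $N$ by permuting rows or columns and by inserting or deleting junk ones. In that case $\mr M=\mr N$. Indeed, permutations preserve the rank of a completion, deletions cannot raise it, and an inserted junk row or column can be filled with zeros.

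\section{Unknown-diagonal Matrices}
\label{sect:diag}

For incomplete matrices $B_1,\dots,B_n$ of any sizes, put
\[
B=\udiag(B_1,\dots,B_n)=
\begin{pmatrix}
B_1&&?\\
&\ddots&\\
?&&B_n
\end{pmatrix}.
\]
Given a product $XY$ of the same size as $B$, cut $X$ into horizontal strips $X_1,\dots,X_n$ and $Y$ into vertical strips $Y_1,\dots,Y_n$ to match the blocks. The $(i,j)$ block of $XY$ is $X_iY_j$, and only the diagonal blocks of $B$ contain known entries. Hence
\begin{equation}
XY\in S(B)\quad\Longleftrightarrow\quad X_iY_i\in S(B_i)\ \mbox{ for every } i.
\label{eq:blocks}
\end{equation}

\begin{thm}[{\cite[Theorem 3.1]{MC}}]
\label{thm:diag}
If $M\sim\udiag(B_1,\dots,B_n)$, then $\mr M=\max_i\mr B_i$.
\end{thm}

\begin{proof}
A matrix has rank at most $r$ iff it is a product $XY$ with $X$ of width $r$. So \eqref{eq:blocks} shows that $\mr B\le r$ iff $\mr B_i\le r$ for every $i$. Finally, $\mr M=\mr B$.
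\end{proof}

\section{Sub Unknown-diagonal Matrices}
\label{sect:sdiag}

To handle a shared column, we make it the first column of $X$.

\begin{definition}
Let $[v\,|\,B]$ be any incomplete matrix, with first column $v$.
\begin{itemize}
\item[(a)] As in \cite{MC}, $\zero(v,B)=0$ if some completion of $[v\,|\,B]$ of minimum rank has a nonzero first column, and $\zero(v,B)=1$ otherwise.
\item[(b)] A \emph{generator} of $(v,B)$ is a matrix $X$ whose first column completes $v$ and which satisfies $XY\in S(B)$ for some $Y$.
\end{itemize}
\end{definition}

The columns of a generator need not be independent. In particular, the first column counts toward the width even when it is zero, and this accounts for the correction term.

\begin{lem}
\label{lem:width}
The pair $(v,B)$ has a generator of width $r$ iff $r\ge \mr[v\,|\,B]+\zero(v,B)$.
\end{lem}

\begin{proof}
A generator is a list of columns that starts with $\bar v$ and whose span contains $\Col[\bar v\,|\,\bar B]$, for some completion $[\bar v\,|\,\bar B]$. For a fixed completion of rank $k$, the shortest such list has length $k$ if $\bar v\ne0$ (extend $\bar v$ to a basis of the column space), and length $k+1$ if $\bar v=0$ (exactly $k$ further vectors are needed).

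Let $m=\mr[v\,|\,B]$. Completions of rank $m$ with $\bar v\neq0$ thus give length $m$, those of rank $m$ with $\bar v=0$ give $m+1$, and all others give at least $m+1$. So the least width is $m+\zero(v,B)$. Appending zero columns gives every larger width.
\end{proof}

\begin{thm}[{\cite[Theorem 4.1]{MC}}]
\label{thm:main}
Let
\[
M=\begin{pmatrix}
v_1&B_1&&?\\
\vdots&&\ddots&\\
v_n&?&&B_n
\end{pmatrix},
\]
where the columns $v_i$ and the matrices $B_i$ may all be incomplete. If the first column of $M$ is not junk, then
\[
\mr M=\max_i\bigl(\mr[v_i\,|\,B_i]+\zero(v_i,B_i)\bigr).
\]
\end{thm}

\begin{proof}
Write $M=[v\,|\,B]$. The first column of $X$ completes $v$ iff that of each strip $X_i$ completes $v_i$. Together with \eqref{eq:blocks}, this gives
\[
X \mbox{ is a generator of } (v,B)
\quad\Longleftrightarrow\quad
\mbox{each } X_i \mbox{ is a generator of } (v_i,B_i).
\]
So $(v,B)$ has a generator of width $r$ iff every $(v_i,B_i)$ has one. By Lemma \ref{lem:width},
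\begin{equation}
\mr M+\zero(v,B)=\max_i\bigl(\mr[v_i\,|\,B_i]+\zero(v_i,B_i)\bigr).
\label{eq:main}
\end{equation}
Since $v$ has a known nonzero entry, $\zero(v,B)=0$.
\end{proof}

\begin{rem}
The hypothesis on $v$ enters only in the last sentence of the proof, so \eqref{eq:main} holds for every $v$. For $v=0$ all the corrections equal $1$, and we recover Theorem \ref{thm:diag}. Transposition gives the corresponding statements for a shared row.
\end{rem}

\subsection{How to recombine the completed blocks}

The proof also produces an optimal completion. Complete each $[v_i\,|\,B_i]$ to minimum rank, with $\bar v_i\ne0$ if that rank allows it. Form the shortest generators $X_i$ as in Lemma \ref{lem:width}, pad them with zero columns to the largest of their widths, and solve $X_iY_i=\bar B_i$. With $e_1=(1,0,\dots,0)^t$, the product
\[
\begin{pmatrix}X_1\\ \vdots\\ X_n\end{pmatrix}
[\,e_1\,|\,Y_1\,|\cdots|\,Y_n\,]
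\]
is a completion of $M$ of minimum rank.

For example, take $[v_1\,|\,B_1]=[0\,|\,1]$ and $[v_2\,|\,B_2]=[1\,|\,1]$. Both blocks have rank $1$, but $\zero(v_1,B_1)=1$, so $\mr M=2$. The generators $X_1=(0\ \ 1)$ and $X_2=(1\ \ 0)$ complete
\[
M=\begin{pmatrix}0&1&?\\ 1&?&1\end{pmatrix}
\qquad\mbox{to}\qquad
\begin{pmatrix}0&1\\ 1&0\end{pmatrix}
\begin{pmatrix}1&0&1\\ 0&1&0\end{pmatrix}
=\begin{pmatrix}0&1&0\\ 1&0&1\end{pmatrix}.
\]

\end{document}
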